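\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\ut}{\mathcal{T}}
\newcommand{\fcns}{\operatorname{fcns}}
\newcommand{\Hdeg}{H^{\deg}}

\title{A Short Proof of the Degree Entropy Bound for Label-Shape Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Degree Entropy Bound}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hucke, Lohrey and Seelbach Benkner proved that for every unlabeled unranked
tree with $n \geq 2$ nodes and every $k \geq 1$, the $k^{th}$-order label-shape
entropy is at most twice the degree entropy plus $2\log_2 n+4$. We prove this,
without the summand $4$, by a single application of Gibbs' inequality. The same
method shows that for labeled trees and $k \geq 1$, label-shape entropy is at
most quadratic in the sum of degree entropy and first-order label entropy. This
answers a question from their paper.
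\end{abstract}

\section{Introduction}

The compressibility of a string is usually measured by its $k^{th}$-order
empirical entropy, which says how hard it is to predict a letter from the $k$
letters before it \cite{Gagie06,Manzini01}. A tree has a shape as well as
labels, and there are several competing ways to carry the definition over. We
recall them informally here and define them in Section~\ref{sec-entropy}. All
trees are ordered and all entropies are unnormalized.

Ferragina et al.~\cite{FLMM05} predict the label of a node from the labels of its
$k$ nearest ancestors, which gives the \emph{label entropy} $H_k^\ell$. The
\emph{degree entropy} $\Hdeg$ of Jansson et al.~\cite{JSS12} depends only on how
often each degree occurs. Ga\'nczorz~\cite{Ganczorz20} conditions degrees on
labels and labels on degrees, and obtains two mixed measures $H_k^{\ell,\deg}$ and
$H_k^{\deg,\ell}$. The \emph{label-shape entropy} $H_k$ of Hucke, Lohrey and
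Seelbach Benkner~\cite{HLS19} is computed on the first-child next-sibling
encoding of the tree. It predicts the label and degree of a node from the last
$k$ labels and directions on the path to that node.

The same three authors compared these measures in \cite{HLS20}. Their Theorem~4
states that every unlabeled unranked tree $t$ with $|t| \geq 2$ satisfies
\begin{equation}\label{eq-hls}
H_k(t) \leq 2\Hdeg(t) + 2\log_2 |t| + 4 \qquad \text{for all } k \geq 1 .
\end{equation}
Their proof handles the left and the right children in the encoding separately.
On each side, the log-sum inequality leads to a binary entropy whose counts are
off by one from the numbers of leaves and inner nodes of $t$. The discrepancy is
bounded with the mean value theorem on the left, and with an extremal property of
the increments of the binary entropy function on the right.

The purpose of this note is a proof of \eqref{eq-hls} that needs neither the two
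separate bounds nor these estimates (Theorem~\ref{thm-main}). Let $p$ be the
fraction of leaves in $t$. We predict that a left child in the encoding is a leaf
with probability $p$, and that a right child is a leaf with probability $1-p$.
The cost of this one prediction bounds $H_k(t)$, and it can be written down
exactly. Since $p$ is fixed in advance, a count that is off by one changes the
coefficient of a logarithm and never its argument.

We then apply the method to labeled trees. We recover the other theorem proved
in \cite{HLS20} (Theorem~\ref{thm-mixed}), and we rule out the exponential
separation of $H_k$, $k \geq 1$, from $\Hdeg + H_1^\ell$ that was left open there
(Theorem~\ref{thm-open}). The proof of \eqref{eq-hls} does not depend on this
part.

The ingredients of our proof are known. Bounding an empirical entropy by the cost
of a chosen distribution is a standard use of Gibbs' inequality; see
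\cite{Gagie06} for strings, and \cite[Lemma~6]{Ganczorz20} and
\cite[Theorem~1]{HLS19} for its use on trees. The node counts and
inequality~\eqref{eq-deg} below also occur in the proof in \cite{HLS20}. What we
add is the choice of the distribution. All steps are proved here. We know of no
earlier simplification, although we have not checked the text of the later thesis
\cite{Seelbach23}. Numbered references are to the arXiv versions.

\section{Preliminaries}

Logarithms are to base $2$. Let $f : X \to Y$ and $g : X \to Z$ be maps on a
finite set $X$. Let $N_z$ be the number of $x \in X$ with $g(x)=z$, and let
$N_{z,y}$ be the number of those that also have $f(x)=y$. We write
\[
H(f \mid g) = \sum_{x \in X} \log \frac{N_{g(x)}}{N_{g(x),f(x)}}
\]
for the empirical entropy of $f$ given $g$, and $H(f)$ if $g$ is constant. Our
only tool is the following form of Gibbs' inequality.

\begin{lemma}\label{lem-gibbs}
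Let $w : Z \times Y \to [0,1]$ satisfy $\sum_y w(z,y) \leq 1$ for every $z$.
Suppose that every $x \in X$ has positive weight $w_x = w(g(x),f(x))$. Then
\[
H(f \mid g) \leq \sum_{x \in X} \log \frac{1}{w_x}.
\]
\end{lemma}

\begin{proof}
With $r_x = w_x N_{g(x)}/N_{g(x),f(x)}$, the claim is $\sum_x \ln r_x \leq 0$.
This follows from $\ln r \leq r-1$, because
$\sum_x r_x \leq \sum_z N_z \sum_y w(z,y) \leq |X|$. \qed
\end{proof}

\subsection{Unranked trees}

Fix a finite alphabet $\Sigma$ and a padding symbol $\Box \in \Sigma$. The set
$\ut(\Sigma)$ consists of the finite rooted ordered trees with node labels from
$\Sigma$. A node $v$ has a label $\ell(v)$ and an arbitrary number $\deg(v)$ of
children, and $|t|$ is the number of nodes of $t$. Unlabeled trees are the case
$\Sigma=\{a\}$. The \emph{$k$-label-history} $h_k^\ell(v)$ consists of the last
$k$ letters of the word $\Box^k u$, where $u$ lists the labels of the proper
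ancestors of $v$ from the root downwards.

\subsection{Binary trees}

In a binary tree all degrees are $0$ or $2$. The \emph{first-child next-sibling
encoding} $\fcns(t)$ of $t \in \ut(\Sigma)$ is the following binary tree. Its
inner nodes are the nodes of $t$, with the same labels and the same root. The
left child of $v$ is its first child in $t$, and the right child of $v$ is its
next sibling in $t$. Where such a node is missing, a new leaf with label $\Box$
takes its place.

For a node $v$ of a binary tree, put $\lambda(v) = (\ell(v),\deg(v))$. Walk from
the root to $v$ and record, for each edge, the label of its upper end followed by
$0$ for a left edge and $1$ for a right edge. Prefix this word with $(\Box 0)^k$.
The last $2k$ letters form the \emph{$k$-history} $h_k(v)$. Thus, for $k \geq 1$,
the $k$-history ends in $0$ for the root and for left children, and in $1$ for
right children.

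\section{Empirical entropy for trees}\label{sec-entropy}

Let $t \in \ut(\Sigma)$. Taking for $X$ the set of nodes of $t$, we define
\begin{align*}
\Hdeg(t) &= H(\deg), & H_k^{\ell,\deg}(t) &= H(\deg \mid h_k^\ell,\ell),\\
H_k^\ell(t) &= H(\ell \mid h_k^\ell), & H_k^{\deg,\ell}(t) &= H(\ell \mid h_k^\ell,\deg).
\end{align*}
Taking for $X$ the set of nodes of $\fcns(t)$, we define
\[
H_k(t) = H(\lambda \mid h_k).
\]
Collecting equal summands gives the formulas of \cite[Section~3]{HLS20}.

\section{Comparison of the entropy measures}

Throughout this section, $t$ has $n$ nodes. Of these, $n_i$ have degree $i$ and
$m = n-n_0$ are inner nodes. If $n \geq 2$, then $n_0 \geq 1$ and $m \geq 1$.

\subsection{Unlabeled unranked trees}

The following theorem contains \eqref{eq-hls}.

\begin{theorem}\label{thm-main}
Let $t$ be an unlabeled unranked tree with $n \geq 2$ nodes, $m$ of them inner
nodes, and let $k \geq 1$. Then
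\[
H_k(t) \;\leq\; 2\Hdeg(t) + 2\log\frac{n}{m} \;\leq\; 2\Hdeg(t) + 2\log n .
\]
\end{theorem}

\begin{proof}
Since $n_i \leq m$ for all $i \geq 1$, we have
\begin{equation}\label{eq-deg}
\Hdeg(t) \geq n_0 \log\frac{n}{n_0} + m\log\frac{n}{m}.
\end{equation}
Exactly $n_0$ nodes of $t$ have no first child. Exactly $m+1$ have no next
sibling, namely the root and the last child of each inner node. As $\fcns(t)$ has
$n$ left children, $n$ right children and a root, its nodes are distributed as
follows:
\begin{equation}\label{eq-table}
\begin{array}{l@{\qquad}c@{\qquad}c}
\toprule
 & \text{leaves} & \text{inner nodes} \\
\midrule
\text{$k$-history ends in $0$ (root, left children)} & n_0 & m+1 \\
\text{$k$-history ends in $1$ (right children)} & m+1 & n_0-1 \\
\bottomrule
\end{array}
\end{equation}
In the first row, give weight $n_0/n$ to leaves and $m/n$ to inner nodes. In the
second row, swap these two weights. They sum to $1$ for every $k$-history, so
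Lemma~\ref{lem-gibbs} and \eqref{eq-deg} give
\[
H_k(t) \;\leq\; (2n_0-1)\log\frac{n}{n_0} + (2m+2)\log\frac{n}{m}
\;\leq\; 2\Hdeg(t) + 2\log\frac{n}{m}.
\]
This is the claimed bound. \qed
\end{proof}

\begin{remark}
For $k=1$, neither factor $2$ can be lowered. In this case the rows of
\eqref{eq-table} are exactly the two histories.

If all inner nodes of $t$ have degree $2$, then $n_0=m+1$. The first row
contributes $n+1$ to $H_1(t)$ and the second contributes $\Hdeg(t)$. Since
$(n-1)/2 \leq \Hdeg(t) \leq n$, we get $H_1(t) > 2\Hdeg(t)$ with $\Hdeg(t)$
linear in $n$.

If $t$ is a star, then $m=1$ and $\Hdeg(t) \leq \log n + \log e$. The two entries
$m+1=2$ contribute $2\log\frac{n+1}{2} + 2\log\frac{n}{2} \geq 4\log n-4$. Hence
$H_1(t) \geq 2\Hdeg(t) + 2\log n - 7$.
\end{remark}

\subsection{Labeled unranked trees}

We first obtain \cite[Theorem~5]{HLS20}. The argument is a condensed form of the
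original calculation.

\begin{theorem}\label{thm-mixed}
Every $t \in \ut(\Sigma)$ satisfies
$H_k^\ell(t) + H_k^{\ell,\deg}(t) \leq \Hdeg(t) + H_k^{\deg,\ell}(t)$ for all
$k \geq 0$.
\end{theorem}

\begin{proof}
The two fractions that a node contributes to the left side telescope, so the left
side equals $H(\ell,\deg \mid h_k^\ell)$. Let $n_{z,i}$ count the nodes with
$k$-label-history $z$ and degree $i$, and let $n_{z,i,b}$ count those among them
with label $b$. Put $w(z,(b,i)) = \frac{n_i}{n}\cdot\frac{n_{z,i,b}}{n_{z,i}}$,
read as $0$ if $n_{z,i}=0$. For each $z$ these weights sum to at most $1$, and
the bound in Lemma~\ref{lem-gibbs} is exactly the right side. \qed
\end{proof}

It is asked in \cite[Section~6]{HLS20} whether some family of trees $t_j$ has
$H_k(t_j) \in \Omega(j)$ and $\Hdeg(t_j) + H_1^\ell(t_j) \in \mathcal{O}(\log j)$.
For $k \geq 1$ the answer is no: by the next theorem, the second condition forces
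$H_k(t_j) \in \mathcal{O}(\log^2 j)$, whatever the alphabets are.

\begin{theorem}\label{thm-open}
Let $t \in \ut(\Sigma)$ have $n \geq 2$ nodes, let $k \geq 1$, and put
$D = \Hdeg(t) + H_1^\ell(t)$. Then
\[
H_k(t) \;\leq\; 4(D+2)\log(2n+1) \;\leq\; 4(D+2)^2 .
\]
\end{theorem}

\begin{proof}
Labels play no role in \eqref{eq-deg} and \eqref{eq-table}, so both remain valid.
By \eqref{eq-deg},
\begin{equation}\label{eq-min}
\min\{n_0,m\} \leq \Hdeg(t).
\end{equation}
For $b \in \Sigma$, let $\varphi(b)$ be a most frequent label among the nodes of
$t$ with $1$-label-history $b$ (any label if there is no such node). Call a node
$v$ of $t$ \emph{rare} if $\ell(v) \neq \varphi(h_1^\ell(v))$. At most half of the
nodes with the history of a rare node share its label, so each rare node
contributes at least $1$ to $H_1^\ell(t)$. The number $R$ of rare nodes is
therefore at most $H_1^\ell(t)$.

We guess the $\lambda$-value of each node of $\fcns(t)$ from the last two letters
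of its $k$-history. Let $E$ be the number of wrong guesses.
\begin{itemize}
\item If $m \leq n_0$, guess $(\Box,0)$ after $b0$ and $(b,2)$ after $b1$. This
fails at the $2m+2$ nodes in the two entries $m+1$ of \eqref{eq-table}. Otherwise
it fails only at a node of $t$ whose label differs from that of its previous
sibling. One of these two siblings is rare, and each node lies in at most two
such pairs. Hence $E \leq 2m+2+2R$.
\item If $n_0 < m$, guess $(\varphi(b),2)$ after $b0$ and $(\Box,0)$ after $b1$.
This fails at the $2n_0-1$ nodes in the other two entries. Otherwise it fails
only at the root or at a rare first child. Hence $E \leq 2n_0+R$.
\end{itemize}
In both cases \eqref{eq-min} gives $E \leq 2(D+1)$.

The tree $\fcns(t)$ has $N=2n+1$ nodes, so at most $N$ different $\lambda$-values
occur in it. For each $k$-history, give weight $1-1/N$ to the guessed value,
$1/N^2$ to every other value that occurs, and $0$ to the rest. Since
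$(1-1/N)^N \geq 1/4$, Lemma~\ref{lem-gibbs} yields
\[
H_k(t) \leq 2 + 2E\log N \leq 4(D+2)\log N .
\]
Finally, \eqref{eq-deg} and the binomial theorem give
$2^{-\Hdeg(t)} \leq (n_0/n)^{n_0}(m/n)^m \leq 1/\binom{n}{m} \leq 1/n$. Hence
$\log N \leq \log n + 2 \leq D+2$. \qed
\end{proof}

\section{Open problems}

The weights in the proof of Theorem~\ref{thm-main} use only the last direction of
a history, and our examples of tightness are for $k=1$. For fixed $k \geq 2$, what
is the order of growth, including the leading constant, of the maximum of
$H_k(t) - 2\Hdeg(t)$ over unlabeled trees with $n$ nodes?

\end{document}
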